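\documentclass[letterpaper,11pt]{article}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\desc}{\operatorname{desc}}
\newcommand{\MRCA}{\operatorname{MRCA}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\UE}{\mathrm{UE}}
\newcommand{\IE}{\mathrm{IE}}
\newcommand{\HM}{\mathrm{HM}}

\begin{document}

\title{Tree Symmetries and the Mechanisms that Produce Them}
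\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The ultrametric exchangeable (UE) model of Allman, Long, and Rhodes consists of
all site pattern distributions with the symmetries that a molecular clock imposes
on a rooted binary species tree. We ask how much of this model can be explained
by an evolutionary mechanism. At the level of equations nothing is lost: on any
such tree with at least three taxa, and for any fixed population size, the
distributions of the coalescent GTR model with a clock span the UE model. At the
level of inequalities the answer depends on the tree. We prove a de~Finetti
theorem, showing that the UE distributions which extend to all larger binary
trees are those arising from certain martingales of state frequencies. If the
tree has no two disjoint clades of three or more taxa, then every UE distribution
extends, and is generated by a hidden Markov process that respects the
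symmetries and may correlate daughter species as they form. On every other tree,
the extendable distributions are not a polytope, some UE distributions do not
extend, and some extendable ones violate a Bell inequality that all such
processes obey.
\end{abstract}

\section{Introduction}

The SVDquartets method of species tree inference rests on a model of Chifman and
Kubatko \cite{CK15}, in which each site evolves by a time-reversible (GTR)
process on its own gene tree, drawn from the multispecies coalescent. Allman,
Long, and Rhodes \cite{ALR23} isolated the feature of this model that makes the
method work. When the species tree is ultrametric, two taxa that form a cherry on
an induced subtree are exchangeable in the corresponding marginal distribution.
They took these symmetries as the definition of a new model, the
\emph{ultrametric exchangeable} (UE) model, computed its dimension, and showed
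that it contains a wide range of mechanistic models.

In this work we ask the converse question: \emph{how much of the UE model comes
from a mechanism?} It may be that mechanistic models share further linear
constraints, which an inference method could use. It may also be that the UE
model contains distributions that no process running down the tree could produce.
We show that the first does not happen, and determine the trees on which the
second does.

For equations, we prove that the Chifman--Kubatko distributions on a tree span
its UE model. Thus every linear statistic with mean zero throughout their model
is a combination of tree symmetries, and mixtures with enough classes have no
further invariants of any degree. Complete families of linear invariants under a
clock were found by Hendy and Penny \cite{HP96} for Kimura's 3-parameter model
and related models, and Coons and Sullivant \cite{CS21} determined all invariants
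of the symmetric 2-state clock model. Without a clock, spaces of mixtures are
known for the standard equivariant models \cite{CFK12} and for equal input models
\cite{CS17}. These works concern special rate matrices and no coalescent. With a
coalescent, equalities of site pattern probabilities underlie the $D$-statistic
and its 5-taxon extensions \cite{PH15,L24}, but we know of no earlier proof that
a list of linear invariants is complete for the GTR model on all trees.

For inequalities, we consider two things one might ask of a distribution that has
a mechanism. It should survive the sampling of more taxa, and its symmetries
should persist when one conditions on the state of an ancestor. For exchangeable
sequences, de~Finetti's theorem says that being extendable and being explained by
a hidden state are equivalent. Austin and Panchenko \cite{AP14} proved such a
theorem for arrays invariant under all automorphisms of an infinitely branching
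tree, and Hollering and Sullivant \cite{HS19} studied extendability for
distributions on tree topologies. The UE symmetries exchange only single taxa,
and they behave differently. We find that the two requirements hold automatically
unless the tree has two disjoint clades of at least three taxa, in which case both
are restrictive and they are not equivalent. The reason is that on two such
clades the symmetries include the no-signalling conditions of quantum physics.
The inequality of Clauser, Horne, Shimony, and Holt \cite{CHSH69} and the
correlations of Popescu and Rohrlich \cite{PR94} then have phylogenetic
counterparts.

We define the models in Section \ref{sec:models}. In Section \ref{sec:span} we
prove the spanning theorem, through a finer result for a single rate matrix, and
draw a consequence for divergence times. Section \ref{sec:ext} gives the
de~Finetti theorem. In Section \ref{sec:six} we examine the smallest tree on which
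the models differ, and in Section \ref{sec:general} we classify all trees.

\section{The UE model and its submodels}\label{sec:models}

Let $\psi^+$ be a rooted binary topological tree on a set $X$ of $n$ taxa. For a
vertex $v$, write $\psi^+_v$ for the subtree rooted at $v$ and $\desc(v)$ for its
set of taxa. The children of an internal vertex $v$ are denoted $v'$ and $v''$.
A site pattern is a random vector $Z=(Z_x)_{x\in X}$ with entries in
$\{0,\dots,\kappa-1\}$, where $\kappa\ge2$. We view its distribution $P$ as an
$n$-way tensor, and let $\delta_x\in\RR^\kappa$ be the indicator vector of $Z_x$.

\begin{defn}[\cite{ALR23}]
The model $\UE(\psi^+)$ consists of the distributions $P$ such that, whenever
$Y\subseteq X$ and $\{a,b\}$ is a 2-clade of the induced tree $\psi^+|_Y$, the
marginal of $P$ on $Y$ is unchanged by swapping $a$ and $b$. The space of all
real tensors satisfying these linear equations is denoted $L(\psi^+)$.
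\end{defn}

With $v=\MRCA(a,b)$, the pair $\{a,b\}$ is a clade of $\psi^+|_Y$ exactly when
$Y\cap\desc(v)=\{a,b\}$. So $P\in\UE(\psi^+)$ if and only if, for every internal
vertex $v$,
\begin{equation}\label{eq:sym}
\E\big[\delta_a\otimes\delta_b \mid Z_x,\ x\notin\desc(v)\big]
\text{ is symmetric whenever }\MRCA(a,b)=v.
\end{equation}
We call this \emph{the symmetry at $v$}. For $P\in\UE(\psi^+)$, the conditional
distribution of a clade given the taxa outside it is in the UE model of the
clade. In particular, all taxa in the clade have the same conditional
distribution.

The Chifman--Kubatko (CK) model has three numerical parameters. The first is a
vector $t=(t_v)$ of heights of internal vertices, increasing toward the root,
with leaves at height $0$. The second is the rate $\gamma\in(0,\infty]$ at which
a pair of lineages in any population coalesces, which is inversely proportional
to the population size. The third is an irreducible reversible rate matrix $Q$,
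with stationary distribution $\pi$. One lineage is sampled per taxon, and a site
evolves by $Q$ on the resulting gene tree, starting from $\pi$. We write
$P(t,\gamma,Q)$ for its distribution. When $\gamma=\infty$ the gene tree is the
species tree, and this is the usual GTR model with a clock.

We now formalize the two requirements of the introduction.

\begin{defn}
The \emph{infinitely extendable model} $\IE(\psi^+)$ consists of those $P$ such
that, for every finite rooted binary tree $\phi^+$ with $\phi^+|_X=\psi^+$, some
distribution in $\UE(\phi^+)$ has marginal $P$ on $X$.
\end{defn}

\begin{defn}
The \emph{hidden mechanism model} $\HM(\psi^+)$ on a single taxon consists of all
distributions. For $\psi^+=(\psi_A^+,\psi_B^+)$ it is
$$\HM(\psi^+)=\UE(\psi^+)\cap
\conv\{P_A\otimes P_B : P_A\in\HM(\psi_A^+),\ P_B\in\HM(\psi_B^+)\}.$$
\end{defn}

The set $\UE(\psi^+)$ is a polytope, and by induction so is $\HM(\psi^+)$. The set
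$\IE(\psi^+)$ is an intersection of infinitely many polytopes, so it is compact
and convex.

Unwinding the recursion shows that $P\in\HM(\psi^+)$ exactly when $P$ is generated
as follows. Each vertex has a hidden state $H_v$. Proceeding from the root, and
with fresh randomness at each step, the pair $(H_{v'},H_{v''})$ is drawn from a
distribution depending on $v$ and $H_v$. At a leaf $x$, the state $Z_x$ is drawn
given $H_x$. The one restriction is that, given $H_v$, the pattern on $\desc(v)$
has its distribution in $\UE(\psi_v^+)$. That is, the symmetries belong to the
process below $v$, whatever state it starts from. Finitely many hidden states
suffice, and allowing infinitely many gives nothing more, since a polytope is
closed under arbitrary mixtures.

\begin{prop}\label{prop:CKHM}
Every mixture of CK distributions on $\psi^+$ lies in $\HM(\psi^+)$.
\end{prop}

\begin{proof}
Fix $t,\gamma,Q$. For a probability vector $y$, let $P_v^y$ be the distribution on
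$\desc(v)$ obtained when the lineages reaching $v$ are given independent states
with distribution $y$. We show by induction that $P_v^y\in\HM(\psi_v^+)$.

The two clades below $v$ are independent, so $P_v^y=P'\otimes P''$. Every taxon
has distribution $y\exp(t_vQ)$, so the symmetry at $v$ holds. Now run the
coalescent along the edge above $v'$ with infinitely many lineages, give the
surviving ancestors independent states from $y$, and evolve these down to $v'$.
The resulting sequence of states is exchangeable, so by de~Finetti's theorem it is
a mixture of i.i.d.\ sequences. By sampling consistency of the coalescent, if $k$
lineages actually reach $v'$ their states are distributed as the first $k$ terms.
Thus $P'$ is a mixture of distributions $P_{v'}^{y'}$, and lies in
$\HM(\psi^+_{v'})$. The same holds for $P''$, which completes the induction.

The same argument in the population above the root shows that $P(t,\gamma,Q)$ is a
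mixture of distributions $P^y_{\mathrm{root}}$.
\end{proof}

\begin{rmk}
The HM model is deliberately generous, so that lying outside it is a strong
statement. In particular it lets two daughter species be correlated as they form.
It is larger than the set of CK mixtures even on two taxa, where it contains every
symmetric probability matrix, while CK mixtures are positive semidefinite.
\end{rmk}

\section{Linear invariants of the CK model}\label{sec:span}

In this section $n\ge3$, and the heights $t$ range over any fixed nonempty open set
of height vectors. For instance, the order of the speciation events may be
prescribed.

\begin{thm}\label{thm:span}
For each $\gamma\in(0,\infty]$, the distributions $P(t,\gamma,Q)$ span $L(\psi^+)$
as $t$ and $Q$ vary.
\end{thm}

We first find the span for a single $Q$, working in an eigenbasis as in
\cite{AAR08}. Let $m=\kappa-1$, and choose right eigenvectors
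$u_0=\one,u_1,\dots,u_m$ of $Q$, orthonormal with respect to $\pi$, with
$$Qu_i=-\lambda_iu_i,\qquad 0=\lambda_0<\lambda_1\le\dots\le\lambda_m.$$
Put $\nu_{ijk}=\sum_z\pi_zu_i(z)u_j(z)u_k(z)$, so that
$u_iu_j=\sum_k\nu_{ijk}u_k$ entrywise. A tensor $P$ has coordinates
$$\hat P(\ii)=\sum_{z}P(z)\prod_{x\in X}u_{i_x}(z_x),\qquad \ii\in\{0,\dots,m\}^X,$$
and marginalizing over $x$ amounts to setting $i_x=0$.

By reversibility, the 2-taxon marginals of $P(t,\gamma,Q)$ are diagonal in these
coordinates. Let $L_Q(\psi^+)$ be the subspace of $L(\psi^+)$ with this property.
Explicitly, we require $\hat P(\ii)=0$ if $\ii$ has exactly one nonzero entry, or
has exactly two and they are unequal.

\begin{defn}
The matrix $Q$ is \emph{nonresonant} if
\begin{enumerate}
\item[(N1)] $\lambda_i+\lambda_j=\lambda_k+\lambda_l$, with $0\le i,j,k,l\le m$,
holds only when $\{i,j\}=\{k,l\}$ as multisets, and
\item[(N2)] $\nu_{ijk}\ne0$ for all $1\le i,j,k\le m$.
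\end{enumerate}
\end{defn}

For $\kappa=2$ this says only that $\pi\ne(1/2,1/2)$. The Jukes--Cantor and Kimura
matrices are resonant, but the proof of Theorem \ref{thm:span} will show that
nonresonance holds generically.

\begin{thm}\label{thm:oneQ}
If $Q$ is nonresonant, then as $t$ varies the distributions $P(t,\gamma,Q)$ span
$L_Q(\psi^+)$ for every $\gamma\in[2\lambda_m,\infty]$, and for all but finitely
many smaller $\gamma$. For $\gamma=\infty$, they span $L_Q(\psi^+)$ only if $Q$ is
nonresonant.
\end{thm}

To prove this we need coordinates on $L_Q(\psi^+)$. Suppose the support
$S=\{x:i_x\ne0\}$ of $\ii$ has at least two elements. The \emph{diagram} of $\ii$
is the tree $\psi^+|_S$, with each internal vertex remembered as a vertex of
$\psi^+$, and each leaf $x$ carrying the label $i_x$ in place of its name. The two
labels in a cherry are unordered. We write $U(D)$ for the set of internal vertices
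of a diagram $D$, which determines $D$ apart from its labels. A diagram is
\emph{admissible} unless it has just two leaves and their labels differ. Diagrams
play the role that top-sets do for the symmetric 2-state model in \cite{CS21}.

\begin{lemma}\label{lem:diagrams}
For $P\in L_Q(\psi^+)$, the coordinate $\hat P(\ii)$ depends only on the diagram
$D$ of $\ii$. The total mass $\hat P(\mathbf 0)$ and the values $\hat P(D)$ for
admissible $D$ form a system of linear coordinates on $L_Q(\psi^+)$.
\end{lemma}

\begin{proof}
The equations of $L(\psi^+)$ say that $\hat P(\ii)$ is unchanged by swapping $i_a$
and $i_b$, provided $\ii$ vanishes on the other descendants of $\MRCA(a,b)$.
Suppose $|S|\ge2$. A nontrivial swap either exchanges the labels in a cherry of
$\psi^+|_S$, or moves a label within a clade containing no other element of $S$.
Both operations preserve the diagram. Conversely, a leaf of $\psi^+|_S$ with parent
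$v$ is the only element of $S$ under one child of $v$ in $\psi^+$, and its label can
be moved to any taxon under that child. So any two index vectors with the same
diagram are related by swaps. The remaining equations of $L_Q(\psi^+)$ set to zero
the coordinates with $|S|=1$ and those of inadmissible diagrams.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oneQ}]
Let $Q$ be nonresonant and $P=P(t,\gamma,Q)$. By Lemma \ref{lem:diagrams}, we must
show that the constant $1$ and the $\hat P(D)$, for $D$ admissible, are linearly
independent functions of $t$.

\smallskip
\emph{Expansion in exponentials.}
Suppose first that $\gamma<\infty$. We compute $\hat P(D)$ on the induced tree by
the usual pruning recursion for the coalescent (compare \cite{B12}). Represent $d$
lineages in one population, carrying the functions $u_{i_1},\dots,u_{i_d}$, by a
monomial $y_{i_1}\cdots y_{i_d}$. Set $y_0=1$, since by sampling consistency a
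lineage carrying $u_0$ may be deleted. Backward in time, substitution scales each
function, and coalescence multiplies two of them. So monomials in $y_1,\dots,y_m$
evolve by the generator
\begin{multline*}
\cA(y_{i_1}\cdots y_{i_d})=
-\Big(\sum_r\lambda_{i_r}+\gamma\tbinom d2\Big)y_{i_1}\cdots y_{i_d}\\
+\gamma\sum_{r<s}\Big(\sum_{k=0}^m\nu_{i_ri_sk}\,y_k\Big)\prod_{l\ne r,s}y_{i_l}.
\end{multline*}
Put $\Phi_x=y_{i_x}$ at the leaves of $D$, and
$$\Phi_v=\big(e^{(t_v-t_{v'})\cA}\Phi_{v'}\big)\big(e^{(t_v-t_{v''})\cA}\Phi_{v''}\big)$$
at its internal vertices, where children are taken in $D$. Then
$\hat P(D)=\lim_{s\to\infty}e^{s\cA}\Phi_{\mathrm{root}}$.

On polynomials of degree at most $n$, the operator $-\cA$ is triangular with
eigenvalues $\sum_r\lambda_{i_r}+\gamma\binom d2$. Call these \emph{high} if
$d\ge2$. The others are $\lambda_0,\dots,\lambda_m$. Assume that
\begin{enumerate}
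\item[(N3)] no sum of two eigenvalues, at least one of them high, has the form
$\lambda_k+\lambda_l$ with $0\le k,l\le m$.
\end{enumerate}
This excludes finitely many $\gamma$, and none with $\gamma\ge2\lambda_m$. By (N1)
and (N3), the generalized eigenspace of $\lambda_k$ is $\RR y_k$. The spectral
projection onto it commutes with $\cA$, so for $i,j\ge1$ it sends $y_iy_j$ to
$c_{ijk}y_k$, where
$$c_{ijk}=\frac{\gamma\,\nu_{ijk}}{\gamma+\lambda_i+\lambda_j-\lambda_k}.$$
Decomposing every $\Phi_v$ into generalized eigenspaces gives
\begin{equation}\label{eq:expand}
\hat P(D)=\sum_\Lambda C_\Lambda(t)
\exp\Big(-\sum_{v\in U(D)}t_v\,(\Lambda_{v'}+\Lambda_{v''}-\Lambda_v)\Big).
\end{equation}
Here $\Lambda$ runs over assignments of eigenvalues to the vertices of $D$, with
$0$ at the root and $\lambda_{i_x}$ at each leaf $x$, and $C_\Lambda$ is a
polynomial. If $\Lambda_v=\lambda_{k_v}$ for all $v$, with $k_v\ge1$ away from the
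root, then $C_\Lambda=\prod_vc_{k_{v'}k_{v''}k_v}$. For $\gamma=\infty$ the same
formula holds, with no high eigenvalues, constant $C_\Lambda$, and
$c_{ijk}=\nu_{ijk}$.

The \emph{exponent} of a term of \eqref{eq:expand} is the vector with entries
$\Lambda_{v'}+\Lambda_{v''}-\Lambda_v$ for $v\in U(D)$, and $0$ at the other
internal vertices of $\psi^+$. Exponentials with distinct exponents are linearly
independent over the polynomials, on any open set of heights.

\smallskip
\emph{A distinguished term.}
The \emph{standard assignment} for $D$ gives each non-root internal vertex the
eigenvalue $\lambda_1$, with one exception: if a child of the root is a leaf with
label $k$, its sibling receives $\lambda_k$. The two children of the root then have
the same eigenvalue, by admissibility if both are leaves. Since $\nu_{kk0}=1$,
condition (N2) shows that the coefficient of this term is a nonzero constant. By
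(N1), its exponent $\beta(D)$ is nonzero at every vertex of $U(D)$.

Suppose now that $a_0+\sum_Da_D\hat P(D)=0$, with some $a_D\ne0$. Choose a set $U$
that is maximal under inclusion among the $U(D)$ with $a_D\ne0$, and order $U$ so
that each vertex precedes its descendants. A \emph{side leaf} of a diagram is a leaf
whose sibling is internal. Among the diagrams with $U(D)=U$ and $a_D\ne0$, choose
$D$ so that the labels of its side leaves, listed in the order of their parents,
form a lexicographically least sequence.

Let $\Lambda$ be an assignment with exponent $\beta(D)$, for a diagram $D^*$ with
$a_{D^*}\ne0$. Then $U\subseteq U(D^*)$, so $U(D^*)=U$. We claim that $D^*=D$ and
that $\Lambda$ is standard. Proceed through $U$ in order, supposing that $\Lambda$
agrees with the standard assignment for $D$ at $v$ and at the children of all
earlier vertices. This is true when $v$ is the root. Comparing exponents at $v$,
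the two assignments have the same sum on $v',v''$. By (N3) and (N1), they place the
same two eigenvalues on these vertices, possibly in the opposite order.

If both children are leaves, the order is immaterial. If both are internal, or $v$
is the root, the two eigenvalues are equal. Otherwise $v$ has a side leaf, with some
label $k$ in $D$, and the eigenvalues are $\lambda_k$ and $\lambda_1$. A
disagreement would mean that $k>1$ and that this leaf has label $1$ in $D^*$. As all
earlier side leaves have the same labels in both diagrams, this contradicts the
choice of $D$. The claim follows.

The exponent $\beta(D)$ thus occurs exactly once in the supposed relation, with a
nonzero coefficient. This is impossible, so the functions are independent.

\smallskip
\emph{Necessity.}
Let $\gamma=\infty$. On an induced triple $((a,b),c)$ with heights $t_1<t_2$,
$$\hat P(i,j,k)=\nu_{ijk}\exp\big(-t_1(\lambda_i+\lambda_j-\lambda_k)-2t_2\lambda_k\big).$$
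If (N2) fails, one of the coordinates of Lemma \ref{lem:diagrams} vanishes
identically. Suppose instead that $\lambda_i+\lambda_j=\lambda_k+\lambda_l$ with
$\{i,j\}\ne\{k,l\}$. After renaming, either $i,k\ge1$ and $j=l=0$, or
$i,j,k\ge1$. In the first case $\hat P(i,i,0)=\hat P(k,k,0)$. In the second,
$\hat P(i,j,k)$ and $\hat P(k,l,k)$ are multiples of the same exponential. In both
cases two distinct coordinates are linearly dependent.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:span}]
Choosing $\pi$ and the $u_i$ is the same as choosing an orthogonal matrix
$O_{zi}=\sqrt{\pi_z}\,u_i(z)$ whose column $0$ is positive, and
$$\nu_{ijk}=\sum_zO_{zi}O_{zj}O_{zk}/O_{z0}.$$
Each component of the orthogonal group contains a matrix with $O_{00}=0$ and all
other entries of row $0$ and column $0$ nonzero. At such a matrix the polynomial
$\nu_{ijk}\prod_zO_{z0}$ is nonzero for all $i,j,k\ge1$. Hence (N2) holds for almost
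every $(\pi,u)$. Given such a choice, define
$$Q_{zw}=-\sum_{i\ge1}\lambda_iu_i(z)u_i(w)\pi_w.$$
When all $\lambda_i=1$ the off-diagonal entries are $\pi_w>0$. So nearby $\lambda_i$
satisfying (N1) give a nonresonant rate matrix, which we can scale to have
$2\lambda_m\le\gamma$. By Theorem \ref{thm:oneQ}, it remains to show that the
resulting spaces $L_Q(\psi^+)$ sum to $L(\psi^+)$.

For $P\in L(\psi^+)$, the marginal on a pair of taxa depends only on their MRCA $v$.
Call it $M_v$. These matrices are symmetric and have a common vector of row sums.
Each $L_Q(\psi^+)$ contains $\pi^{\otimes n}$, and the vectors $\pi$ span
$\RR^\kappa$, so we may assume the row sums are zero. By Lemma \ref{lem:diagrams},
for each $v$ the space $L_Q(\psi^+)$ also contains a tensor with $M_v=ww^T$, where
$w_z=\pi_zu_1(z)$, and with the matrices at all other vertices zero. The lines
$\RR w$ are dense in the hyperplane of vectors with sum zero, so the matrices $ww^T$
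span the symmetric matrices with zero row sums. We may therefore assume that every
$M_v=0$. But then $P$ lies in every $L_Q(\psi^+)$.
\end{proof}

Taking convex combinations of a basis gives the following.

\begin{cor}\label{cor:full}
For each $\gamma$, the mixtures of $\dim L(\psi^+)$ CK distributions, each with its
own $t$ and $Q$, contain a nonempty open subset of the affine space
$\{P\in L(\psi^+):\sum_zP(z)=1\}$. Their ideal of invariants is generated by the
symmetry equations and $\sum_zP(z)-1$.
\end{cor}

Allman, Long, and Rhodes noted that the topology remains generically identifiable
in mixtures too rich for all their numerical parameters to be. Theorem
\ref{thm:oneQ} shows that the divergence times are among the parameters lost, even
with one known rate matrix and known rate classes.

\begin{cor}
Let $Q$ be nonresonant. For each $t$ outside a finite union of hyperplanes, there
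are rates $r_1,\dots,r_c>0$ with the following property. Any mixture of the
$P(t,\infty,r_jQ)$ with positive weights is also a mixture of the
$P(t^*,\gamma,r_jQ)$, for all $(t^*,1/\gamma)$ sufficiently close to $(t,0)$.
\end{cor}

\begin{proof}
Write $P(t,\infty,Q)=\sum_\beta e^{-\langle\beta,t\rangle}T_\beta$, a finite sum over
distinct exponents. By Theorem \ref{thm:oneQ} the tensors $T_\beta$ span
$L_Q(\psi^+)$. If the numbers $\langle\beta,t\rangle$ are distinct, then the tensors
$P(t,\infty,rQ)=P(rt,\infty,Q)$, for $r>0$, have the same span. Choose rates giving
a basis. The tensors $P(t^*,\gamma,r_jQ)$ lie in $L_Q(\psi^+)$ and are continuous in
$(t^*,1/\gamma)$. So near $(t,0)$ they still form a basis, in which the given
mixture still has positive coefficients. These sum to $1$, since all the tensors are
probability distributions.
\end{proof}

\section{Extending UE distributions to larger trees}\label{sec:ext}

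Since no equation separates CK mixtures from the UE model, we turn to inequalities,
beginning with a description of the IE model. In de~Finetti's theorem, an
extendable distribution is governed by one random vector of frequencies. Here there
is one such vector at each vertex.

\begin{defn}
A \emph{frequency field} for $P$ is a family of random probability vectors $\xi_v$,
indexed by the vertices of $\psi^+$ and defined jointly with $Z\sim P$, such that
$\xi_x=\delta_x$ at each leaf and, at each internal vertex $v$,
\begin{equation}\label{eq:field}
\E[\xi_{v'}\otimes\xi_{v''}\mid\cF_v]\text{ is symmetric, with row sums }\xi_v.
\end{equation}
Here $\cF_v$ is generated by the $\xi_u$ for all $u$ that are not strict descendants
of $v$.
\end{defn}

Thus the frequencies form a martingale along each path from the root, even given the
frequencies on the branches that have already left that path. In particular,
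\begin{equation}\label{eq:mart}
\E[\delta_a\mid\cF_v]=\xi_v\qquad\text{for all }a\in\desc(v).
\end{equation}

\begin{thm}\label{thm:definetti}
A distribution lies in $\IE(\psi^+)$ if and only if it has a frequency field.
\end{thm}

On a caterpillar, the taxa read from the root form a conditionally identically
distributed sequence in the sense of \cite{K88,BPR04}. Our construction of $\xi_v$ as
a limit of empirical frequencies adapts a standard argument for such sequences.

\begin{proof}
Suppose $P$ has a frequency field, and let $a\in\desc(v')$ and $b\in\desc(v'')$. Since
$\delta_b$ is $\cF_{v'}$-measurable and $\xi_{v'}$ is $\cF_{v''}$-measurable,
\eqref{eq:mart} gives
\begin{equation}\label{eq:tower}
\E[\delta_a\otimes\delta_b\mid\cF_v]=\E[\xi_{v'}\otimes\delta_b\mid\cF_v]
=\E[\xi_{v'}\otimes\xi_{v''}\mid\cF_v].
\end{equation}
This matrix is symmetric, so \eqref{eq:sym} holds and $P\in\UE(\psi^+)$.

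Every larger tree is reached by adding one taxon at a time, so it is enough to extend
the field when a taxon $z$ is attached at a new vertex $p$ immediately above a vertex
$w$. Put $\xi_p=\xi_w$, and draw $Z_z$ from $\xi_w$ using independent randomness. At
$p$, the matrix in \eqref{eq:field} is $\xi_w\otimes\xi_w$. At an old vertex $v$, the
vectors on its children are unchanged. If $w$ is a strict descendant of $v$, then
$\cF_v$ is unchanged too. Otherwise $\xi_w$ is $\cF_v$-measurable, and $\cF_v$ gains
only a function of $\xi_w$ and the independent randomness. In both cases
\eqref{eq:field} still holds. Hence $P\in\IE(\psi^+)$.

Conversely, let $P\in\IE(\psi^+)$. Attach new taxa $z_{v,1},\dots,z_{v,k}$ one after
another along the edge above each internal vertex $v$, including the root, with
$z_{v,1}$ highest. The UE extensions of $P$ to this tree form a nonempty compact set,
which marginalizes into the corresponding set for $k-1$. By compactness and
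Kolmogorov's extension theorem, there is a joint distribution for $X$ and all the
$z_{v,j}$, $j\ge1$, whose finite marginals are UE. By martingale convergence,
\eqref{eq:sym} continues to hold when we condition on the infinitely many taxa outside
a clade.

For an internal vertex $v$ of $\psi^+$, let $\cG_v$ be generated by the states of all
taxa, old and new, not descended from $v$. Define $\xi_v=\E[\delta_a\mid\cG_v]$, which
does not depend on the choice of $a\in\desc(v)$. Let $\cG_{v,k}$ be generated by the
same taxa, omitting $z_{v,j}$ for $j>k$. The symmetry at the parent of $z_{v,k+1}$
gives
$$\E[\delta_{z_{v,k+1}}\mid\cG_{v,k}]=\E[\delta_a\mid\cG_{v,k}],$$
and the right side tends to $\xi_v$ in $L^2$. The differences
$\delta_{z_{v,k+1}}-\E[\delta_{z_{v,k+1}}\mid\cG_{v,k}]$ are bounded and orthogonal, so
their averages tend to $0$ in $L^2$. Therefore
$$\xi_v=\lim_{k\to\infty}\frac1k\sum_{j=1}^k\delta_{z_{v,j}}\quad\text{in }L^2.$$
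It follows that, up to null sets, $\xi_u$ is $\cG_v$-measurable whenever $u$ is not a
strict descendant of $v$. That is, $\cF_v\subseteq\cG_v$. The computation
\eqref{eq:tower} is then valid with $\cG$ in place of $\cF$, the step for a child being
trivial if that child is a leaf. Its left side is symmetric with row sums $\xi_v$, and
conditioning on $\cF_v$ gives \eqref{eq:field}.
\end{proof}

\begin{cor}\label{cor:chain}
$\HM(\psi^+)\subseteq\IE(\psi^+)\subseteq\UE(\psi^+)$.
\end{cor}

\begin{proof}
Given a hidden mechanism, put $\xi_v=\E[\delta_a\mid H_v]$ for internal $v$ and any
$a\in\desc(v)$. Given $H_v$, the process below $v$ is independent of the rest, and given
$(H_{v'},H_{v''})$ its two clades are independent. So the matrix in \eqref{eq:field} is
$\E[\delta_a\otimes\delta_b\mid H_v]$, for $a\in\desc(v')$ and $b\in\desc(v'')$. It is
symmetric, with row sums $\xi_v$.
\end{proof}

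\begin{cor}\label{cor:onto}
For nonempty $Y\subseteq X$, marginalization maps $\IE(\psi^+)$ onto $\IE(\psi^+|_Y)$.
\end{cor}

\begin{proof}
The additional subtrees of any extension of $\psi^+|_Y$ can be grafted, with new taxon
names, onto the corresponding paths of $\psi^+$. So marginals of extendable
distributions are extendable. The map is onto because the proof of Theorem
\ref{thm:definetti} extends frequency fields.
\end{proof}

\section{The models on a 6-taxon tree}\label{sec:six}

In this section $\kappa=2$ and
$$\phi^+=\big(((a,b),c),\,((d,e),f)\big).$$
Congruences are modulo $2$. Write $[110]$ for the unit mass at the pattern $110$, and so
on, and group the six nonconstant patterns on a triple as
\begin{align*}
g_{00}&=[110], & g_{01}&=[100]+[010],\\
g_{10}&=[001], & g_{11}&=[011]+[101].
\end{align*}
In $g_{si}$ the third state is $s$, and the first two have sum congruent to $i$. A
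distribution in $\UE(((a,b),c))$ gives the same probability $\alpha_{si}$ to each pattern
in $g_{si}$, and its symmetry in $a,c$ reads
\begin{equation}\label{eq:nosignal}
\alpha_{00}+\alpha_{01}=\alpha_{10}+\alpha_{11}.
\end{equation}
Up to scale, $\alpha_{si}$ is thus the probability of an outcome $i$ in an experiment with
setting $s$. This lets us translate the inequality of \cite{CHSH69}. Define the events
$$E=\{Z_a\ne Z_c,\ Z_d\ne Z_f\},\qquad C=\{Z_a+Z_b+Z_d+Z_e\equiv Z_cZ_f\}.$$

\begin{prop}\label{prop:bell}
Every product of UE distributions on the two triples, and hence every distribution in
$\HM(\phi^+)$, satisfies
\begin{equation}\label{eq:bell}
\PP(C\cap E)\le\tfrac34\,\PP(E).
\end{equation}
\end{prop}

\begin{proof}
Each $g_{si}$ contains exactly one pattern whose first and third states differ. If the two
factors have parameters $\alpha$ and $\alpha'$, then $\PP(E)$ is the sum of all products
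$\alpha_{si}\alpha'_{s'i'}$, and $\PP(C\cap E)$ is the sum of those with $i+i'\equiv ss'$.
By \eqref{eq:nosignal}, $\alpha$ is a nonnegative combination of the four $0/1$ vectors that
select one value $i(s)$ for each $s$, and likewise for $\alpha'$. So it is enough to check
such vectors. The four congruences $i(s)+i'(s')\equiv ss'$ sum to $0\equiv1$, so at most
three of them hold.
\end{proof}

The counterpart of the Popescu--Rohrlich correlations \cite{PR94} is the tensor
$$W=\sum_{i+i'\equiv ss'}g_{si}\otimes g_{s'i'}
=\sum_{s',i'}\big(g_{0,i'}+g_{1,i'+s'}\big)\otimes g_{s'i'},$$
which gives mass $1$ to each of $19$ patterns. Its slices on $a,b,c$ satisfy
\eqref{eq:nosignal}, and it is unchanged by exchanging the two triples. All six taxa
therefore have the same marginal, which for two states gives the symmetry at the root. So
$W/19\in\UE(\phi^+)$.

The \emph{core} of a tensor is its restriction to the patterns that are nonconstant on both
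triples. The next lemma and example are versions of the extremality and monogamy of the
Popescu--Rohrlich correlations \cite{B05}.

\begin{lemma}\label{lem:rigid}
Suppose a tensor satisfies the symmetry equations at the four non-root internal vertices of
$\phi^+$, and its core vanishes outside the support of $W$. Then its core is a multiple of
$W$.
\end{lemma}

\begin{proof}
By the symmetries at the two cherries, the core is a combination of the eight terms
$g_{si}\otimes g_{s'i'}$ of $W$. Equation \eqref{eq:nosignal}, applied to slices on either
triple, says that two terms with a common first or second factor have equal coefficients.
Writing the terms as $(si,s'i')$, these relations connect all eight, in the order
\begin{gather*}
(00,00),\ (10,00),\ (10,11),\ (01,11),\\
(01,01),\ (11,01),\ (11,10),\ (00,10).\qedhere
\end{gather*}
\end{proof}

\begin{ex}\label{ex:W}
The distribution $W/19$ has no UE extension to a seventh taxon $z$ placed as the sister of
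$\{a,b,c\}$. By Lemma \ref{lem:rigid}, both slices $Z_z=0$ and $Z_z=1$ of an extension would
be multiples of $W$, making $Z_z$ independent of the other taxa. But $Z_z$ and $Z_c$ must
have the same distribution given $Z_dZ_eZ_f$, and $Z_c=1$ has probability $1/3$ given $011$
and $2/3$ given $001$.
\end{ex}

This obstruction can be removed by adding mass on patterns that are constant on a triple.
The amount needed is governed by a nonlinear inequality. Put
$$p(P)=\PP(Z_c=1,\ Z_dZ_eZ_f=011),\qquad q(P)=\PP(Z_c=0,\ Z_dZ_eZ_f=001),$$
and extend $p$ and $q$ linearly to all tensors.

\begin{lemma}\label{lem:hyperbola}
If $P\in\IE(\phi^+)$ has core $\omega W$, then $p(P)q(P)\ge4\omega^2$.
\end{lemma}

\begin{proof}
Take a frequency field for $P$. Let $v=\MRCA(a,c)$, and let $\eta$ be the frequency of state
$1$ in $\xi_v$. For a Borel set $J\subseteq[0,1]$, consider the tensor
$P^J(z)=\PP(\eta\in J,\ Z=z)$. The variable $\eta$ is $\cF_u$-measurable for each of the four
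non-root internal vertices $u$, so by \eqref{eq:tower} the tensor $P^J$ has the symmetries at
these vertices. As $0\le P^J\le P$, Lemma \ref{lem:rigid} shows that its core is $\mu(J)W$,
where $\mu$ is a measure of total mass $\omega$.

By \eqref{eq:mart}, $\PP(Z_c=1\mid\cF_v)=\eta$. Since the support of $W$ has patterns with
each value of $Z_c$, the measure $\mu$ gives no mass to $0$ or $1$. The event
$B=\{Z_dZ_eZ_f=011\}$ lies in $\cF_v$, so
$$p(P)=\E[\eta\,\one_B]\ge
\E\Big[\frac{\eta}{1-\eta}\,\one_{\{\eta<1,\ Z_c=0\}}\one_B\Big]
\ge2\int\frac{\eta}{1-\eta}\,d\mu.$$
The last step counts the patterns $100\,011$ and $010\,011$ in the support of $W$. In the
same way, the patterns $011\,001$ and $101\,001$ give
$$q(P)\ge2\int\frac{1-\eta}{\eta}\,d\mu.$$
The Cauchy--Schwarz inequality now gives the claim.
\end{proof}

To see that this bound is attained along a curve, let $1\le r\le2$ and define
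\begin{align*}
h_{00}&=g_{00}, & h_{01}&=g_{01}+r\,[111],\\
h_{10}&=g_{10}+(r-1)[111], & h_{11}&=g_{11}+(2/r-1)[000].
\end{align*}
Let $W_r$ be given by the formula for $W$, with $h$ in place of $g$.

\begin{lemma}\label{lem:Wr}
The tensor $W_r$ is a positive multiple of a distribution in $\IE(\phi^+)$. It has core $W$,
and $p(W_r)=2r$, $q(W_r)=2/r$.
\end{lemma}

\begin{proof}
For each $h_{si}$, take its mass on $Z_c=1$ minus $r$ times its mass on $Z_c=0$. The result
is $-r$ if $s=0$, and $r$ if $s=1$. So each sum $h_{0i}+h_{1j}$ is a multiple of a
distribution in $\UE(((a,b),c))$ with 1-taxon marginal $\rho=(1,r)/(1+r)$. After normalizing
$W_r$, the conditional distribution of either triple given the other is therefore UE, with
marginal $\rho$.

Set $\xi=\rho$ at the root and at its two children. At the two cherries, set $\xi$ equal to
$(\delta_a+\delta_b)/2$ and $(\delta_d+\delta_e)/2$. At the root, the matrix in
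\eqref{eq:field} is $\rho\otimes\rho$. At $\MRCA(a,c)$ it is
$\E[\delta_a\otimes\delta_c\mid Z_d,Z_e,Z_f]$, which is symmetric with row sums $\rho$. At
$\MRCA(a,b)$ it is $(\delta_a\otimes\delta_b+\delta_b\otimes\delta_a)/2$. The other triple is
the same, so this is a frequency field, and Theorem \ref{thm:definetti} applies.

Finally, the slices of $W_r$ at $Z_dZ_eZ_f=011$ and $001$ are $h_{01}+h_{10}$ and
$h_{00}+h_{11}$, which give the stated values.
\end{proof}

\begin{thm}\label{thm:six}
The set $\IE(\phi^+)$ is not a polytope. It contains distributions with $\PP(C\mid E)=1$,
which violate \eqref{eq:bell}.
\end{thm}

\begin{proof}
Intersect the cone over $\IE(\phi^+)$ with the affine space of tensors with core $W$, and let
$K\subset\RR^2$ be the image under $(p,q)$. If $\IE(\phi^+)$ were a polytope, $K$ would be a
polyhedron. But $K$ lies in the region $p,q>0$, $pq\ge4$ by Lemma \ref{lem:hyperbola}, and
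contains the arc $(2r,2/r)$, $1\le r\le2$, by Lemma \ref{lem:Wr}. Every point of this arc is
then an extreme point of $K$, so $K$ is not a polyhedron.

For the second claim, $E$ involves only patterns in the core, and $C$ holds on the support of
$W$. So each normalized $W_r$ has $\PP(C\mid E)=1$.
\end{proof}

\section{The models on general trees}\label{sec:general}

We return to an arbitrary rooted binary tree and any $\kappa\ge2$. The 6-taxon tree of the
last section turns out to be the only obstruction.

\begin{thm}\label{thm:class}
The following are equivalent.
\begin{enumerate}
\item[(1)] $\psi^+$ does not have two disjoint clades, each of at least three taxa.
\item[(2)] $\HM(\psi^+)=\UE(\psi^+)$.
\item[(3)] $\IE(\psi^+)=\UE(\psi^+)$.
\item[(4)] $\HM(\psi^+)=\IE(\psi^+)$.
\item[(5)] $\IE(\psi^+)$ is a polytope.
\end{enumerate}
\end{thm}

\begin{proof}
We prove that (1) implies (2) by induction on $n$, the case $n=1$ being trivial. Write
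$\psi^+=(\psi_A^+,\psi_B^+)$ with $|B|\le2$, and note that both subtrees satisfy (1). Let
$P\in\UE(\psi^+)$, and condition on the multiset of states seen in $B$. If $|B|=2$, the
symmetry at this cherry makes the order of the two states uniform and independent of the
pattern on $A$. So in either case the conditional distribution is a product $P_A\otimes P_B$
of UE distributions. By induction the factors lie in the HM models of the subtrees, and so
$P\in\HM(\psi^+)$.

By Corollary \ref{cor:chain}, (2) implies (3) and (4). Each of these implies (5), since the
HM and UE models are polytopes.

Suppose (1) fails. Choosing three taxa from each of the two clades gives an induced tree
$\phi^+$ as in Section \ref{sec:six}. Marginalize to these taxa, and merge all nonzero states
into one. Merging states preserves the symmetries on every tree, and any 2-state distribution
can be regarded as a $\kappa$-state one. So by Corollary \ref{cor:onto}, this linear map sends
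$\IE(\psi^+)$ onto the 2-state model $\IE(\phi^+)$. By Theorem \ref{thm:six} the image is not
a polytope, and so (5) fails.
\end{proof}

When (1) fails, no finite list of larger trees suffices to test extendability, since the
distributions that extend to each tree on such a list form a polytope. Moreover, the three
models are compact convex sets with the same affine hull, by Proposition \ref{prop:CKHM} and
Corollary \ref{cor:full}. Both differences $\UE\setminus\IE$ and $\IE\setminus\HM$ therefore
have positive measure in the UE model. On trees with many disjoint clades, the failure of (4)
is nearly as large as it can be.

\begin{cor}
Suppose $\psi^+$ has $2k$ pairwise disjoint clades, each of at least three taxa. Then some
$P\in\IE(\psi^+)$ is at total variation distance at least $1-2e^{-k/648}$ from every
distribution in $\HM(\psi^+)$.
\end{cor}

\begin{proof}
Choose a triple from each clade, and match the triples in $k$ pairs. The tensor $W_1$ has
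total mass $36$, of which $8$ lies on $E$. Give the pairs independent patterns with
distribution $W_1/36$. On the tree induced by these $6k$ taxa, use the frequencies of Lemma
\ref{lem:Wr} within the triples, and the uniform distribution on $\{0,1\}$ at all higher
vertices. This is a frequency field, so by Corollary \ref{cor:onto} the distribution extends
to some $P\in\IE(\psi^+)$.

For the $j$th pair let $T_j=\one_E(\one_C-3/4)$, computed after merging the nonzero states.
It takes values in an interval of length $1$. Under $P$, the $T_j$ are independent with mean
$1/18$. Under a hidden mechanism, condition on the hidden states at the roots of the $2k$
clades. The clades are then independent, each with a UE distribution, so the $T_j$ are
independent, and have mean at most $0$ by Proposition \ref{prop:bell}. By Hoeffding's
inequality, the event $\sum_jT_j>k/36$ has probability at least $1-e^{-k/648}$ under $P$, and
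at most $e^{-k/648}$ under the mechanism.
\end{proof}

\end{document}
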